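# The exact convex rate of multicriteria steepest descent with approximate search directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest descent method of Fliege and Svaiter accepts search directions up to a tolerance $\sigma$ and uses an Armijo rule with constant $\beta$. We consider convex objectives with Lipschitz-continuous gradients, and bounds that depend on the initial distance to dominating points but not on the dimension or the size of the level sets. For $\sigma,\beta\in\,]0,1[$, the error after $k$ steps is $O(k^{-p})$ with
$$p=\frac{\beta\sqrt\sigma}{1-\sqrt\sigma+\beta\sqrt\sigma}.$$
For Lipschitz constants at least $4/(\sigma(1-\beta))$, this order is attained with two objectives, exact gradients, and directions computed by a primal active set method. Nonnegative combinations of the gradients give the rate $1/k$ instead. For objectives bounded below, negative weights of size $k^{-a}$, $1/2<a<1$, give the rate $k^{1-2a}$, and this is sharp for $a$ above an explicit threshold. The examples live in Hilbert space, and their first $N$ steps can be realized in dimension $2N+1$.

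**Key words:** Multicriteria optimization, steepest descent, inexact directions, Armijo rule, worst-case complexity

## 1 Introduction

The method of Fliege and Svaiter [6] decreases several objective functions at once. Its search direction solves a small quadratic program, and any vector that achieves a fraction $\sigma$ of the optimal value may be used instead. All accumulation points are Pareto critical, whatever the tolerance $\sigma$ and the Armijo constant $\beta$ are. Section 7 of [6] leaves open whether the quadratic program should be treated by a primal method or through its dual.

Later work has strengthened this result for convex problems. With exact directions, the error is $O(1/k)$ [7, 11]. The iterates converge for inexact directions that are *scalarization compatible*, i.e., negatives of convex combinations of the gradients [8]. A recent $O(1/k)$ bound for an inexact proximal method also works with weights in the unit simplex [5]. The tolerance test of [6] imposes no such condition. The lower bounds of Sampaio [10] embed scalar problems into multicriteria ones and do not concern this test.

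For one objective, the test describes a relative error in the gradient. Vernimmen and Glineur [13] bound the gradient norm under such errors in terms of the initial function gap. Berahas, Cao and Scheinberg [2] analyze a noisy line search, assuming bounded iterates in the convex case. In these models the error may point anywhere. A solver for the quadratic program typically returns a linear combination of exact gradients, which for one objective only changes the step length.

In this paper we show that, from two objectives on, such a solver can change the order of convergence. Theorems 1 and 2 determine the exact dimension-free exponent $p$. For every $\sigma<1$ it depends on the Armijo constant and tends to zero with it. For instance, $\sigma=0.81$ gives $p=9/11$ if $\beta=1/2$, but $p<0.001$ if $\beta=10^{-4}$. Theorem 3 shows that a loss persists when the two gradients stay apart and the weights approach the simplex. Thus the choice between the primal and the dual formulation affects the worst-case order of the method.

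## 2 Notation

Let $H$ be a real Hilbert space, for instance $\mathbb R^n$. Let $F:H\to\mathbb R^m$ and a starting point $x_1$ be given. Inequalities between vectors are componentwise. We assume:

- **(A1)** Each $F_i$ is convex and has an $L$-Lipschitz gradient.
- **(A2)** There is $R>0$ such that for each $y$ with $F(y)\le F(x_1)$, some $z$ satisfies $F(z)\le F(y)$ and $\|z-x_1\|\le R$.

If the objectives have a common minimizer $z\ne x_1$, then (A2) holds with $R=\|z-x_1\|$. As in [11], we measure the error by
$$\operatorname{gap}(x):=\sup_z\min_i\,\bigl(F_i(x)-F_i(z)\bigr)\ge0 .$$
It vanishes exactly at weakly Pareto optimal points. If $F(x)\le F(x_1)$, then (A2) allows us to restrict the supremum to $\|z-x_1\|\le R$.

Throughout, $\sigma,\beta\in\,]0,1[$ are fixed, and
$$s:=\sqrt\sigma,\qquad p:=\frac{\beta s}{1-s+\beta s},\qquad p_0:=\Bigl(\frac{\beta\sigma}{1-\sigma+\beta\sigma}\Bigr)^{1/2}.$$
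We have $0<p<p_0<1$. The unit vectors of $\ell^2$ are $e_1,e_2,\dots$.

## 3 Computing the search direction

The direction search problem of [6] is
$$\min\ \alpha+\tfrac12\|v\|^2\quad\text{subject to}\quad\langle\nabla F_i(x),v\rangle\le\alpha,\quad i=1,\dots,m. \tag{1}$$
Denote its optimal direction by $v(x)$. By duality, $-v(x)$ is the point of least norm in the convex hull of the gradients, and the optimal value is $\alpha(x)=-\frac12\|v(x)\|^2$. A direction $v$ is accepted if
$$\max_i\langle\nabla F_i(x),v\rangle+\tfrac12\|v\|^2\le\sigma\alpha(x). \tag{2}$$
For such a direction, $A:=-\max_i\langle\nabla F_i(x),v\rangle$ satisfies
$$s\|v\|\|v(x)\|\le\tfrac12\|v\|^2+\tfrac\sigma2\|v(x)\|^2\le A\le\langle v(x),v\rangle. \tag{3}$$

If $v=-\sum_i\theta_i\nabla F_i(x)$, we call $\eta:=\sum_i\max\{-\theta_i,0\}$ the *negative weight* of this representation. Directions formed from feasible points of the dual of (1) have $\eta=0$.

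Now consider the primal active set method [9, Section 16.5], started at $(v,\alpha)=(0,0)$ with all constraints in the working set. Its first iteration solves (1) with equality constraints. For two objectives, stopping as soon as (2) holds gives the following rule.

**Rule P.** Let $-v$ be the point of least norm in the affine hull of $\nabla F_1(x)$ and $\nabla F_2(x)$. If $v$ satisfies (2), return $v$. Otherwise return $v(x)$.

## 4 The complete algorithm

**Algorithm 1** ([6]). For $k=1,2,\dots$:

1. If $\alpha(x_k)=0$, stop.
2. Find $v_k$ satisfying (2) at $x_k$.
3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $F_i(x_k+tv_k)\le F_i(x_k)+\beta t\langle\nabla F_i(x_k),v_k\rangle$ for all $i$.
4. Put $x_{k+1}:=x_k+t_kv_k$.

Write $A_k$ for the number $A$ at iteration $k$. Since $\frac12\|v_k\|^2\le A_k$, (A1) gives
$$F_i(x_k+tv_k)\le F_i(x_k)+t(1-Lt)\langle\nabla F_i(x_k),v_k\rangle .$$
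Hence $t_k\ge\underline t:=\min\{1,(1-\beta)/(2L)\}$. With $c_0:=\beta\sigma\underline t/2$ we obtain
$$F_i(x_k)-F_i(x_{k+1})\ge\beta t_kA_k\ge c_0\|v(x_k)\|^2. \tag{4}$$

The next lemma will identify our examples as runs of the algorithm.

**Lemma 1.** *Let $m=2$, $x_{k+1}=x_k+v_k$ and $w_k:=\nabla F_1(x_k)+v_k\neq0$. Suppose that, for all $k$ and some $\eta_k>0$,*
$$\langle w_k,v_k\rangle=0,\qquad\nabla F_2(x_k)=\nabla F_1(x_k)+w_k/\eta_k,$$
$$\|v_k\|^2\ge\sigma\|\nabla F_1(x_k)\|^2,\qquad F_i(x_k)-F_i(x_{k+1})\ge\beta\|v_k\|^2\quad(i=1,2).$$
*Then Algorithm 1 with Rule P generates $(x_k)_k$, and $v_k=-(1+\eta_k)\nabla F_1(x_k)+\eta_k\nabla F_2(x_k)$.*

*Proof:* The affine hull of the gradients consists of the points $-v_k+\lambda w_k$, and the convex hull corresponds to $1\le\lambda\le1+1/\eta_k$. Their points of least norm have $\lambda=0$ and $\lambda=1$, respectively. Both directional derivatives along $v_k$ equal $-\|v_k\|^2$. So the two assumed inequalities say that (2) holds and that $t=1$ is accepted. □

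## 5 Convergence rates of the steepest descent method

Put $\Delta_0:=2LR^2$ and $R_0:=R\sqrt{1+4L/\beta}$.

**Theorem 1.** *Assume (A1) and (A2), and let Algorithm 1 perform $N\ge1$ steps.*

1. *For every choice of directions satisfying (2),*
$$\operatorname{gap}(x_{N+1})\le\Delta_0\Bigl(\frac{R_0^2}{c_0\Delta_0N}\Bigr)^p .$$
2. *If each $v_k$ is a combination of the gradients with negative weight $\eta_k$, and $\|\nabla F_i(x_k)\|\le\Gamma$ for all $i$ and $k\le N$, then*
$$\operatorname{gap}(x_{N+1})\le\frac{\bigl(R_0+\Gamma\sum_{k\le N}\eta_k\bigr)^2}{c_0N}.$$

*Proof:* Fix $z$ with $\|z-x_1\|\le R$. Put $r_k:=\|x_k-z\|$ and $\Delta_k:=\min_i(F_i(x_k)-F_i(z))$. It suffices to bound $\Delta_{N+1}$, which we may assume positive. By convexity and (4),
$$\Delta_k\le\langle-v(x_k),x_k-z\rangle,\qquad\Delta_k-\Delta_{k+1}\ge\beta t_kA_k\ge c_0\Delta_k^2/r_k^2. \tag{5}$$
The first inequality holds for every $z$, so $\operatorname{gap}(x_1)\le R\|v(x_1)\|$. Comparison with the point $x_1+v(x_1)/L$ gives $\operatorname{gap}(x_1)\ge\|v(x_1)\|^2/(2L)$. Therefore $\Delta_1\le\Delta_0$ and $r_1^2+2\Delta_1/\beta\le R_0^2$. Since $t_k^2\|v_k\|^2\le2t_kA_k$, we also have
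$$r_{k+1}^2\le r_k^2+2t_k\langle v_k,x_k-z\rangle+\tfrac2\beta(\Delta_k-\Delta_{k+1}). \tag{6}$$

*First claim.* We use the inequality $2\langle v,y\rangle\langle g,y\rangle\le(\|v\|\|g\|+\langle v,g\rangle)\|y\|^2$, a form of Buzano's inequality [3]. It holds because the factor in parentheses is the largest eigenvalue of $y\mapsto\langle g,y\rangle v+\langle v,y\rangle g$ on a plane containing $v$ and $g$. Take $v=v_k$, $g=-v(x_k)$ and $y=x_k-z$. With $q:=(1-s)/(\beta s)=1/p-1$, (3) and (5) give
$$2t_k\langle v_k,x_k-z\rangle\le\Bigl(\frac1s-1\Bigr)\frac{t_kA_kr_k^2}{\Delta_k}\le q\Bigl(1-\frac{\Delta_{k+1}}{\Delta_k}\Bigr)r_k^2 .$$
Insert this in (6) and use $1+q(1-\lambda)\le\lambda^{-q}$. We get
$$r_{k+1}^2\Delta_{k+1}^q\le r_k^2\Delta_k^q+\tfrac2\beta\Delta_0^q(\Delta_k-\Delta_{k+1}).$$
Summing gives $r_k^2\le R_0^2\delta_k^{-q}$, where $\delta_k:=\Delta_k/\Delta_0$. Now (5) yields
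$$\delta_{k+1}^{-1-q}-\delta_k^{-1-q}\ge\delta_k^{-2-q}(\delta_k-\delta_{k+1})\ge c_0\Delta_0/R_0^2,$$
and a second summation proves the claim.

*Second claim.* Each $\langle\nabla F_i(x_k),x_k-z\rangle$ lies in $[0,\Gamma r_k]$, so $\langle v_k,x_k-z\rangle\le\eta_k\Gamma r_k$. By (6), the number $(r_k^2+2\Delta_k/\beta)^{1/2}$ increases by at most $\Gamma\eta_k$ in step $k$. Hence $r_k\le S:=R_0+\Gamma\sum_{j\le N}\eta_j$. By (5), $1/\Delta_{k+1}-1/\Delta_k\ge c_0/S^2$, and we sum over $k$. □

*Remark 1.* If all $F_i$ are bounded below, we may take $\Gamma^2=2L\max_i(F_i(x_1)-\inf F_i)$. Summable negative weights then preserve the rate $1/k$. If $m=1$, an accepted multiple of the gradient has $\eta_k=0$. So combinations of exact gradients can lose the rate $1/k$ only when $m\ge2$.

## 6 Towards the examples

We first need a perturbed form of the smooth convex interpolation theorem [1, 12].

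**Lemma 2.** *Let $x_k,d_k,\delta_k\in H$ and $f_k\in\mathbb R$, for $k$ in any index set. Put $D_{kj}:=f_j-f_k-\langle d_k,x_j-x_k\rangle$. Suppose that, for all $j\ne k$,*
$$\|d_j-d_k\|^2\le LD_{kj},\qquad\|\delta_j\|^2+\|\delta_k\|^2\le\tfrac1{50}LD_{kj},\qquad\langle\delta_k,x_j-x_k\rangle\le\tfrac14D_{kj}.$$
*Then some convex function with $L$-Lipschitz gradient has value $f_k$ and gradient $d_k+\delta_k$ at $x_k$, for all $k$.*

*Proof:* Put $d_k':=d_k+\delta_k$, so that $\|d_j'-d_k'\|\le1.2\sqrt{LD_{kj}}$. Define $z_k:=x_k-d_k'/L$ and $\ell_k(z):=f_k-\|d_k'\|^2/(2L)+\langle d_k',z-z_k\rangle$. Then
$$\ell_j(z_j)-\ell_k(z_j)=D_{kj}-\langle\delta_k,x_j-x_k\rangle-\frac{\|d_j'-d_k'\|^2}{2L}\ge(0.75-0.72)D_{kj}\ge0 .$$
So $d_j'$ is a subgradient of $\ell:=\sup_k\ell_k$ at $z_j$. The Moreau envelope $x\mapsto\min_z(\ell(z)+\frac L2\|x-z\|^2)$ has the required properties. □

We always include an index $\infty$ with $x_\infty=d_\infty=\delta_\infty=0$ and $f_\infty=0$. The origin then minimizes the resulting function. We also use the standard converse: data taken from a convex function with $\Lambda$-Lipschitz gradient satisfy $\|d_j-d_k\|^2\le2\Lambda D_{kj}$.

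The next function has two parts. One is a sum of Huber functions, which are familiar from scalar worst-case examples [4]. The other depends on a single variable that oscillates from step to step. The oscillation earns credit in the test (2) while contributing almost no decrease. This is how $\beta$ enters the exponent.

Let $G_k\downarrow0$ be such that $\sqrt{G_k}-\sqrt{G_{k+1}}$ is a positive, decreasing and convex sequence. For $\kappa>0$ put
$$\gamma_j:=\sqrt{G_j-G_{j+1}},\qquad g_k:=\sum_{j\ge k}\gamma_je_j,\qquad h_k:=(-1)^k\sqrt{\kappa G_k}. \tag{7}$$
Note that $\langle g_k,g_j\rangle=G_{\max\{k,j\}}$.

**Lemma 3.** *Let $b>0$. For $k\ge k_0$, let $y_k\in\ell^2$ satisfy $y_k(j)=0$ for $j<k$ and $y_k(j)\ge b\gamma_j/2$ for $j\ge k$. Then there are numbers $\zeta_k\to0$ and a convex function $f:\ell^2\times\mathbb R\to\mathbb R_+$ with $f(0)=0$, whose gradient has Lipschitz constant $\Lambda:=(2/b)\max\{1,1/\kappa\}$, such that*
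$$\nabla f(y_k,\zeta_k)=(g_k,h_k),\qquad\zeta_{k+1}=\zeta_k-bh_k,\qquad|\zeta_j-\zeta_k|\le b|h_j-h_k|,$$
$$f(y_k,\zeta_k)-f(y_{k+1},\zeta_{k+1})\ge-\langle g_k,y_{k+1}-y_k\rangle .$$

*Proof:* Let $\phi_j(\xi):=\Lambda\xi^2/2$ for $|\xi|\le\gamma_j/\Lambda$, and $\phi_j(\xi):=\gamma_j|\xi|-\gamma_j^2/(2\Lambda)$ otherwise. The function $\Phi(y):=\sum_j\phi_j(y(j))$ is convex with $\Lambda$-Lipschitz gradient. It satisfies $\nabla\Phi(y_k)=g_k$ and $\Phi(y_k)=\langle g_k,y_k\rangle-G_k/(2\Lambda)$. Since $y_{k+1}(k)=0$,
$$\Phi(y_k)-\Phi(y_{k+1})=-\langle g_k,y_{k+1}-y_k\rangle-\gamma_k^2/(2\Lambda).$$

Put $z_k:=b\sum_{i\ge0}(-1)^i|h_{k+i}|$ and $d_k:=|h_k|-|h_{k+1}|$. Then $z_k\to0$ and $z_k+z_{k+1}=b|h_k|$. The differences $z_k-z_{k+1}=b\sum_{i\ge0}(-1)^id_{k+i}$ are nonnegative because $(d_k)$ decreases. They are nonincreasing because $(d_k)$ is convex. The $k$th and $(k+1)$st differences add up to $bd_k$. Hence
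$$bd_k/2\le z_k-z_{k+1}\le bd_k .$$
Linear interpolation of the derivative therefore gives an even convex function $\varphi$ with $\varphi(0)=0$ and $\varphi'(z_k)=|h_k|$, such that all slopes of $\varphi'$ lie in $[1/b,2/b]$. It satisfies
$$\varphi(z_k)-\varphi(z_{k+1})=\tfrac12(z_k-z_{k+1})(|h_k|+|h_{k+1}|)\ge b\kappa\gamma_k^2/4\ge\gamma_k^2/(2\Lambda).$$
Take $\zeta_k:=(-1)^kz_k$ and $f(y,\zeta):=\Phi(y)+\varphi(\zeta)$. □

## 7 The case of arbitrary weights

**Theorem 2.** *Let $L\ge4/(\sigma(1-\beta))$ and $R>0$. There are two functions on a Hilbert space satisfying (A1), with a common minimizer at distance $R$ from $x_1$, for which Algorithm 1 with Rule P gives*
$$\operatorname{gap}(x_k)\ge cR^2k^{-p}\quad\text{for all }k,\qquad\|x_k\|\to\infty .$$
*The constant $c>0$ depends only on $\sigma$ and $\beta$.*

*Proof:* Replacing $F$ by $\lambda^2F(\cdot/\lambda)$ preserves $L$ and multiplies runs by $\lambda$. So it suffices to treat one value of $R$.

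*The sequence $G_k$.* Put $\kappa:=p(1-\beta)/\beta$. The definition of $p$ gives
$$s(1+\kappa)=p+\kappa=p/\beta,\qquad\kappa\ge(1-\beta)s. \tag{8}$$
Let $G_1:=1$ and $G_{k+1}:=G_k(k-p)/(k+1)$. Then $kG_k=\prod_{j<k}(1-p/j)$. Using $(1-1/j)^p\le1-p/j$ for $j\ge2$, and $1-p/j\le e^{-p/j}$, we find
$$(1-p)k^{-p}\le kG_k\le k^{-p}. \tag{9}$$
Next,
$$\sqrt{G_k}-\sqrt{G_{k+1}}=\sqrt{G_k}\,\Bigl(1-\sqrt{1-\tfrac{1+p}{k+1}}\Bigr).$$
Both factors are positive and decreasing. So the product decreases, which means that the first factor is convex. The second factor is convex too, and therefore so is the product. We may thus use (7).

*The points $y_k$.* Put $\rho_k:=1+(1-p)/k$ and $\Pi_{ki}:=\rho_k\cdots\rho_i\ge((i+1)/k)^{1-p}$. Define
$$y_k:=s\sum_{i\ge k}g_i/\Pi_{ki}.$$
The terms have norm $O(i^{-(3-p)/2})$, so the series converges absolutely. Since $\rho_k\le2$, the hypotheses of Lemma 3 hold with $b=s$ and $k_0=1$. Moreover $y_{k+1}=\rho_ky_k-sg_k$. The identity $G_i=\rho_i\,iG_i-(i+1)G_{i+1}$ gives, by telescoping,
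$$\langle g_k,y_k\rangle=skG_k .$$

Let $Q_k:=2\sigma k^2G_k/(1-p)$. Using $\langle g_k,y_{k+1}\rangle=s(k-p)G_k$, we compute
$$\rho_k^2\|y_k\|^2-\|y_{k+1}\|^2=\sigma G_k\bigl(2(k-p)+1\bigr)\le\sigma G_k\Bigl(2(k-p)+\frac2{1-p}\Bigr)=\rho_k^2Q_k-Q_{k+1}.$$
Hence $\|y_k\|^2-Q_k\le\|y_{i+1}/\Pi_{ki}\|^2$ for all $i\ge k$. The vector on the right is a tail of the series for $y_k$, so $\|y_k\|^2\le Q_k$. For $u_k:=y_{k+1}-y_k=(1-p)y_k/k-sg_k$ it follows that
$$\langle g_k,u_k\rangle=-psG_k,\qquad\|u_k\|^2\le\sigma G_k. \tag{10}$$

*The first objective.* Take $f$ and $\zeta_k$ from Lemma 3. By (8), $2\Lambda\le L$. In $H:=\ell^2\times\mathbb R\times\ell^2$ put
$$x_k:=(y_k,\zeta_k,\omega_k),\qquad\omega_k:=\sum_{i<k}(\sigma G_i-\|u_i\|^2)^{1/2}e_i,\qquad F_1(y,\zeta,\omega):=f(y,\zeta).$$
Let $v_k:=x_{k+1}-x_k$ and $d_k:=\nabla F_1(x_k)=(g_k,h_k,0)$. By (8) and (10),
$$\|v_k\|^2=\sigma(1+\kappa)G_k=\sigma\|d_k\|^2,\qquad-\langle d_k,v_k\rangle=s(p+\kappa)G_k=\|v_k\|^2,$$
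$$F_1(x_k)-F_1(x_{k+1})\ge psG_k=\beta\|v_k\|^2 .$$
In particular, $w_k:=d_k+v_k$ is nonzero and orthogonal to $v_k$.

*The second objective.* For fixed $k$, we claim that $\langle w_k,x_j\rangle$ is bounded in $j$. The sequences $(\zeta_j)$ and $(\omega_j)$ are bounded, and the first component of $w_k$ is a combination of $g_k$ and $y_k$. For $j>k$ we have $\langle g_k,y_j\rangle=sjG_j$ and
$$\langle y_k,y_j\rangle=\sigma jG_j\sum_{i=k}^{j-1}\frac1{\Pi_{ki}}+\frac{\|y_j\|^2}{\Pi_{k,j-1}} .$$
Both are bounded in $j$, by (9), the bound $\|y_j\|^2\le Q_j$ and the lower bound on $\Pi_{ki}$. This proves the claim.

Also $m_k:=\inf_{j\ne k}\|d_j-d_k\|>0$, where $j=\infty$ is included. Choose $\eta_k$ so large that $\delta_k:=w_k/\eta_k$ satisfies
$$\|\delta_k\|\le m_k/10,\qquad\sup_j\langle\delta_k,x_j-x_k\rangle\le m_k^2/(4L).$$
Lemma 2 gives a function $F_2$ with $F_2(x_k)=F_1(x_k)$ and $\nabla F_2(x_k)=d_k+w_k/\eta_k$. Both objectives attain their minimum $0$ at the origin.

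By Lemma 1, $(x_k)_k$ is the run of the algorithm. Finally,
$$\operatorname{gap}(x_k)=F_1(x_k)\ge ps\sum_{i\ge k}G_i=skG_k\ge s(1-p)k^{-p},$$
and convexity gives $\|x_k\|\ge F_1(x_k)/\|d_k\|\to\infty$. □

Section 7 of [6] proposes to stop when the left-hand side $\alpha_k$ of (2) exceeds $-\tau$.

**Corollary 1.** *Under (A1) and (A2), this test is met within $O(\tau^{-1/(1+p)})$ iterations as $\tau\to0$, and the example of Theorem 2 attains this order. With nonnegative weights, $O(\tau^{-1/2})$ iterations suffice.*

*Proof:* By (4), $\operatorname{gap}(x_{N+1})\ge2c_0\sum_{k=N+1}^{2N}|\alpha(x_k)|$. Since $\alpha_k\ge\alpha(x_k)$, Theorem 1 gives both upper bounds. In the example $\alpha_k=-\sigma(1+\kappa)G_k/2$, and (9) gives the lower bound. □

## 8 The case of small negative weights

In the preceding example the two gradients are close to each other and the weights are large. We now show that a loss occurs without either feature.

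**Theorem 3.** *Let $(1+p_0)/2<a<1$. There are two convex functions on a Hilbert space, with Lipschitz-continuous gradients and a common minimizer, a starting point and a constant $c>0$ with the following property. Algorithm 1 with Rule P uses the weights $(1+\eta_k,-\eta_k)$, and for all $k$*
$$0<\eta_k\le k^{-a},\qquad\|\nabla F_1(x_k)-\nabla F_2(x_k)\|\ge c,\qquad\operatorname{gap}(x_k)\ge c\,k^{1-2a}.$$

By Remark 1, this matches the second bound of Theorem 1. In particular, no condition $\eta_k\le k^{-a}$ with $a<1$ restores the rate $1/k$.

In the construction, $F_2-F_1$ is almost constant along the iterates, although its gradient stays away from zero. We first describe the profile of that gradient. Put $\nu:=2a-1\in\,]p_0,1[$, and let $\mu$ be the measure $(1+\nu)\xi^{-2-\nu}d\xi$ on $]0,\infty[$. For parameters $0<r<a$ and $M>0$, define on $]1,\infty[$
$$E(\xi):=B\xi^r(1-\xi^{-M}),\qquad U:=E-1,\qquad X(\xi):=\xi\int_\xi^\infty U(\lambda)\lambda^{-2}d\lambda,$$
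where $B>0$ is determined by $\int_1^\infty U(\xi)\xi^{-2}d\xi=0$. Extend all three functions by zero to $]0,1]$.

The function $U$ increases on $]1,\infty[$ and changes sign once. Hence $X>0$ there. We also have $X(1+)=0$, $X-\xi X'=U$ and $X=O(\xi^r)$. It follows that $X'(1+)=1$ and that $X$ is concave on $]1,\infty[$. Being positive and concave, it is nondecreasing.

**Lemma 4.** *The parameters can be chosen so that*

1. *$\int EU\,d\mu=0$ and $\chi:=\int U^2d\mu=-\int U\,d\mu>p_0^2$;*
2. *$r<\nu$ and $\int\xi E'U\,d\mu<0$;*
3. *the positive function $K(\lambda):=\lambda\int E(\xi)X(\xi/\lambda)\,d\mu(\xi)$ increases strictly on $]0,1]$ and decreases strictly on $[1,\infty[$.*

*Proof:* As $M\to\infty$, we have $E\to(1-r)\xi^r$ on $]1,\infty[$, and dominated convergence gives
$$\int EU\,d\mu\to\frac{(1-r)(1+\nu)\,r\,(r-\nu)}{(1+\nu-2r)(1+\nu-r)} .$$
The limit changes sign at $r=\nu<a$. So for large $M$ the integral vanishes at some $r_M$, with $r_M\to\nu$. For these parameters $\int U^2d\mu=-\int U\,d\mu=1-\int E\,d\mu$, which tends to $\nu^2$. Fixing $M$ large proves the first claim.

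We use the following observation. If $W>0$, $\int_1^\infty UW\,d\xi=0$, and $\phi$ is continuous, nondecreasing and nonconstant, then $\int_1^\infty\phi UW\,d\xi>0$. To see this, subtract from $\phi$ its value at the zero of $U$.

If $r\ge\nu$, the choice $W=\xi^{-2}$, $\phi=E\xi^{-\nu}$ contradicts the first claim. So $r<\nu$. From now on take $W=E\xi^{-2-\nu}$. The function $\xi E'/E=r+M/(\xi^M-1)$ decreases, which completes the second claim. Finally,
$$K'(\lambda)=\lambda^{-1-\nu}\int E(\lambda\xi)U(\xi)\,d\mu,\qquad\frac{E(\lambda\xi)}{E(\xi)}=\lambda^r\,\frac{\max\{\xi^M-\lambda^{-M},0\}}{\xi^M-1}.$$
For $\lambda<1$ the quotient is nondecreasing and nonconstant in $\xi>1$. For $\lambda>1$ it is decreasing. This proves the third claim. □

*Proof of Theorem 3:* We construct the run for $k\ge k_0$, with $k_0$ large, and renumber at the end. The positive constants $c,C$ may change from line to line and do not depend on $k_0$.

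*Discretization.* The inequality $\chi>p_0^2$ is equivalent to $(\sigma-\chi)/(1-\sigma)<\chi(1-\beta)/\beta$. So we can choose $\kappa>0$ with
$$\chi+\kappa>\sigma(1+\kappa),\qquad\chi>\beta(\chi+\kappa). \tag{11}$$
Use (7) with $G_k:=k^{-2a}$, so that $\gamma_j^2=\mu(]j,j+1])$. This is allowed because $k^{-a}-(k+1)^{-a}$ is positive, decreasing and convex.

Consider functions $\phi$ that vanish on $]0,1]$ and are continuous and bounded by $C\xi^r$ in absolute value on $]1,\infty[$. For $t\ge1$, let $[\phi]_t\in\ell^2$ have the coordinates $\gamma_j\phi((j+1)/t)$. If $k\to\infty$, $t/k\to\lambda>0$ and $\tilde t/k\to\tilde\lambda>0$, dominated convergence gives
$$k^{2a}\langle[\phi]_t,[\tilde\phi]_{\tilde t}\rangle=\int\phi\Bigl(\frac{\lceil k\xi\rceil}t\Bigr)\tilde\phi\Bigl(\frac{\lceil k\xi\rceil}{\tilde t}\Bigr)d\mu\ \to\ \int\phi(\xi/\lambda)\tilde\phi(\xi/\tilde\lambda)\,d\mu. \tag{12}$$
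The convergence is uniform for $\lambda,\tilde\lambda$ in compact subsets of $]0,\infty[$. Define
$$y_k:=k[X]_k,\qquad u_k:=y_{k+1}-y_k=\int_k^{k+1}[U]_t\,dt,\qquad n_k:=k^a\int_k^{k+1}[E]_t\,dt .$$
Then $u_k=-g_k+k^{-a}n_k$. By (12),
$$\|u_k\|^2/G_k\to\chi,\quad-\langle g_k,u_k\rangle/G_k\to\chi,\quad\|n_k\|^2\to\textstyle\int E^2d\mu>0,\quad\|y_k\|\le Ck^{1-a}. \tag{13}$$
For $j\ge k$ we have $y_k(j)/\gamma_j\ge kX(1+1/k)\to1$. So Lemma 3 applies with $b=1$ and gives $f$ and $\zeta_k$. Put $x_k:=(y_k,\zeta_k)$ and $v_k:=x_{k+1}-x_k=(u_k,-h_k)$.

*Three estimates.* For $t,\tilde t\in\,]k,k+1[$, the integrand in (12) vanishes unless $\xi>1$, and there both arguments equal $\xi(1+O(1/k))$. Since $|\xi E'|\le C\xi^r$ and $\int EU\,d\mu=0$, we obtain
$$\langle n_k,u_k\rangle=O(k^{-1-a}). \tag{14}$$

Next, write $n_{l+1}-n_l$ as the integral over $[l,l+1]$ of the derivative of $t\mapsto t^a\int_0^1[E]_{t+\lambda}\,d\lambda$. As $E$ is continuous at $1$, we may use $\frac d{dt}[E]_t=-[\xi E']_t/t$. If $l\to\infty$ and $i/l\to1$, then (12) and Lemma 4 give
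$$l^{1+a}\langle n_{l+1}-n_l,u_i\rangle\to\int(aE-\xi E')U\,d\mu>0 .$$
Hence there is $\epsilon>0$ such that, for $i,l\ge k_0$,
$$\|n_{l+1}-n_l\|\le C/l,\qquad\langle n_{l+1}-n_l,u_i\rangle\ge c\,l^{-1-a}\quad\text{if }|\log(i/l)|\le\epsilon. \tag{15}$$

Lastly, $k^{a-1}\langle n_k,y_j\rangle\to K(\lambda)$ when $j/k\to\lambda>0$. For $j\le k$ this quantity is at most $C(j/k)^{1-a}$, by (13). For $j\ge k$ it is at most $C(j/k)^{r-\nu}$, by $E\le B\xi^r$ and (12) at scale $j$. So it is below $K(1)/2$ when $j/k$ lies outside a fixed compact subset of $]0,\infty[$. On that subset we use the third claim of Lemma 4. For $j,k\ge k_0$ we get
$$\langle n_k,y_j-y_k\rangle\le-c\,k^{1-a}\quad\text{if }|\log(j/k)|\ge\epsilon. \tag{16}$$

*The difference of the objectives.* Define
$$\psi_k:=2-\tfrac12\sum_{i\ge k}\langle n_i+n_{i+1},u_i\rangle,\qquad\Psi_{kj}:=\psi_j-\psi_k-\langle n_k,y_j-y_k\rangle,$$
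with $\psi_\infty=0$ and $n_\infty=y_\infty=0$ for the extra index. By (13)–(15), $\psi_{k+1}-\psi_k=O(k^{-1-a})$, so $\psi_k\to2$. We claim that
$$\Psi_{kj}\ge c\bigl(\|n_j-n_k\|^2+\min\{j,k\}^{-1-a}\bigr)\qquad(j\ne k). \tag{17}$$

Suppose first that $|\log(j/k)|\le\epsilon$. For $j>k$ and $j<k$, respectively,
$$\Psi_{kj}=\sum_{i=k}^{j-1}\Bigl\langle\frac{n_i+n_{i+1}}2-n_k,u_i\Bigr\rangle,\qquad\Psi_{kj}=\sum_{i=j}^{k-1}\Bigl\langle n_k-\frac{n_i+n_{i+1}}2,u_i\Bigr\rangle .$$
By (15), both sums are at least $c(j-k)^2k^{-1-a}$, whereas $\|n_j-n_k\|^2\le C(j-k)^2k^{-2}$. This gives (17).

For all other pairs, including those with an index $\infty$, we have $\Psi_{kj}\ge1$ once $k_0$ is large. This follows from (16), $\psi_k\to2$ and $\langle n_k,y_k\rangle\to\infty$. Since $(n_k)$ is bounded, (17) holds again.

*The objectives.* Rule P requires exact orthogonality, so we correct the error in (14). Put
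$$\varepsilon_k:=k^{-a}\langle n_k,u_k\rangle/h_k=O(k^{-1-a}).$$
We apply Lemma 2 at the points $x_k$ twice, with the following data.

| | $f_k$ | $d_k$ | $\delta_k$ |
|---|---|---|---|
| $F_1$ | $f(x_k)$ | $(g_k,h_k)$ | $(0,\varepsilon_k)$ |
| $F_2$ | $f(x_k)+\psi_k$ | $(g_k+n_k,h_k)$ | $(0,(1+k^a)\varepsilon_k)$ |

By Lemma 3 and (17), both sets of data satisfy $\|d_j-d_k\|^2+|\zeta_j-\zeta_k|^2\le CD_{kj}$. Let $l:=\min\{j,k\}$.

- For $F_1$, we have $D_{kj}\ge c\|g_j-g_k\|^2\ge c\,l^{-1-2a}$ and $\|\delta_j\|^2+\|\delta_k\|^2\le Cl^{-2-2a}$.
- For $F_2$, we have $D_{kj}\ge c\,l^{-1-a}$ and $\|\delta_j\|^2+\|\delta_k\|^2\le Cl^{-2}$.

In both cases $(\|\delta_j\|^2+\|\delta_k\|^2)/D_{kj}\to0$ uniformly as $k_0\to\infty$. The same holds for $|\langle\delta_k,x_j-x_k\rangle|/D_{kj}$, because its numerator equals $\|\delta_k\|\,|\zeta_j-\zeta_k|$. So Lemma 2 provides $F_1$ and $F_2$, both with minimum $0$ at the origin.

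*The run.* The vector $w_k=\nabla F_1(x_k)+v_k=(k^{-a}n_k,\varepsilon_k)$ is orthogonal to $v_k$, by the choice of $\varepsilon_k$. Moreover $\nabla F_2(x_k)-\nabla F_1(x_k)=k^aw_k$, whose norm is at least $\|n_k\|\ge c$. By (13), Lemma 3 and $k^{-1-a}=o(G_k)$,
$$\|v_k\|^2=(\chi+\kappa+o(1))G_k,\qquad\|\nabla F_1(x_k)\|^2=(1+\kappa+o(1))G_k,$$
$$F_i(x_k)-F_i(x_{k+1})\ge(\chi+o(1))G_k\qquad(i=1,2).$$
In view of (11), Lemma 1 applies with $\eta_k=k^{-a}$ once $k_0$ is large. Summing the decreases gives $\operatorname{gap}(x_k)\ge c\sum_{i\ge k}G_i\ge c\,k^{1-2a}$. Now fix $k_0$ and renumber the sequence from $1$. This preserves $\eta_k\le k^{-a}$ and changes only the final constant. □

## 9 Final remarks

### 9.1 Finite dimensions and level sets

Restrict either example to the span of $x_1$ and the gradients at $x_1,\dots,x_N$. This subspace has dimension at most $2N+1$ and contains the common minimizer. The constants $L$ and $R$ and the first $N$ steps are unchanged. So both lower bounds apply to estimates in $\mathbb R^n$ that are uniform in $n$. They make no claim about the asymptotic rate in a fixed finite dimension.

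If the initial level set has diameter $D$, then (5) gives $\operatorname{gap}(x_{N+1})\le D^2/(c_0N)$ for all accepted directions. Theorem 2 shows that $D$ cannot be replaced by a multiple of $R$ in this bound, however close $\sigma$ is to one.

### 9.2 Extensions

The first trial step of Algorithm 1 is always one, so the size of $L$ matters. We have not determined the exponent for $L<4/(\sigma(1-\beta))$.

For Rule P with gradients that stay apart, and with no restriction on $L$, Theorems 1 and 3 place the worst-case exponent between $p$ and $p_0$. Its exact value remains open, as does the exact rate for negative weights $k^{-a}$ with $0\le a\le(1+p_0)/2$.

## References

[1] Azagra D, Mudarra C (2017) An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. Journal of Mathematical Analysis and Applications 446:1167–1182

[2] Berahas AS, Cao L, Scheinberg K (2019) Global convergence rate analysis of a generic line search algorithm with noise. arXiv:1910.04055

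[3] Buzano ML (1974) Generalizzazione della diseguaglianza di Cauchy–Schwarz. Rendiconti del Seminario Matematico, Università e Politecnico di Torino 31:405–409

[4] Drori Y, Teboulle M (2014) Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming 145:451–482

[5] Fan Z, Tang L, Yang X (2026) An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361

[6] Fliege J, Svaiter BF (2000) Steepest descent methods for multicriteria optimization. Mathematical Methods of Operations Research 51:479–494

[7] Fliege J, Vaz AIF, Vicente LN (2019) Complexity of gradient descent for multiobjective optimization. Optimization Methods and Software 34:949–959

[8] Graña Drummond LM, Svaiter BF (2005) A steepest descent method for vector optimization. Journal of Computational and Applied Mathematics 175:395–414

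[9] Nocedal J, Wright SJ (2006) Numerical optimization, 2nd edn. Springer, New York

[10] Sampaio PR (2025) Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550

[11] Tanabe H, Fukuda EH, Yamashita N (2023) Convergence rates analysis of a multiobjective proximal gradient method. Optimization Letters 17:333–350

[12] Taylor AB, Hendrickx JM, Glineur F (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161:307–345

[13] Vernimmen P, Glineur F (2025) Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145
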